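\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\spoplus}{\ell_{\mathrm{SPO}+}}
\DeclareMathOperator{\CVaR}{CVaR}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Bounding the CVaR of Regret:\\ One Sort and One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an optimization problem is solved with predicted costs, a risk-averse user needs a guarantee on the largest regrets and not only on their average. Mandi, Berden, Bucarey, Dom\'inguez, and Guns recently gave such a guarantee for their training method RESTRO: with high probability, the Conditional Value-at-Risk (CVaR) of the regret is at most the training objective plus a Rademacher term and a confidence term. Their proof has five steps and imports three theorems, namely the dual representation of CVaR, McDiarmid's inequality, and symmetrization. We prove the same bound, with the same constants, in two steps that invoke none of these theorems. The first step sorts the training losses. The second follows one supermartingale, which starts at the Rademacher term and ends at the generalization gap. The only auxiliary result is Hoeffding's lemma for a single bounded variable, whose short proof we include. The argument also improves the constants in their data-dependent bound.
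\end{abstract}

\section{Introduction}\label{sec:intro}

Routes, schedules, and portfolios must often be chosen before their costs are known. In the \emph{predict-then-optimize} approach, a model estimates the costs from features, and a solver acts on the estimate. \emph{Decision-focused learning} (DFL) judges the model by the \emph{regret} of the resulting decision, and commonly trains it with a surrogate such as the SPO+ loss \citep{elmachtoub2022}.

A small average regret does not exclude occasional very poor decisions. \citet{mandi2026} therefore target the Conditional Value-at-Risk (CVaR) of the regret. Their method, RESTRO, minimizes an entropy-smoothed average of the largest training losses. Their main theorem (Proposition~1 in their paper) states that this objective bounds the population CVaR of the regret, up to an explicit error and uniformly over the model class.

Their proof passes through two quantities that do not appear in the statement. One is the empirical CVaR, which is tied to the objective by duality and to the population CVaR by a comparison of two minimization problems. The other is the expected uniform deviation, which is tied to the observed deviation by McDiarmid's inequality and to the Rademacher complexity by symmetrization. This raises a question: \emph{can the bound be proved directly, without either intermediate quantity?}

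We show that it can. This paper contributes the following.
\begin{itemize}
\item We reduce the part of the proof that concerns CVaR to one line, by reading a threshold and a weight vector off the sorted losses.
\item We obtain the Rademacher term and the confidence term from a single induction, with no second (``ghost'') sample and no exchange of sample points.
\item As a by-product, we lower the term $3U\sqrt{\log(2/\delta)/(2N)}$ in the data-dependent bound of \citet{mandi2026} to $2U\sqrt{\log(1/\delta)/(2N)}$.
\end{itemize}

Section~\ref{sec:related} credits the earlier work on which we draw. Section~\ref{sec:method} gives the setting and the complete proof. Section~\ref{sec:comparison} compares it with the original proof, and Section~\ref{sec:conclusion} closes with limitations.

\section{Related Literature}\label{sec:related}

\paragraph{Risk-sensitive learning.}
The theorem proved here belongs to \citet{mandi2026}, and theirs is the only earlier proof of it that we know. Its closest predecessor is Lemma~3 of \citet{lee2020}, a two-sided Rademacher bound for a family of risk measures that includes CVaR. That work also treats the threshold as an additional parameter, and then removes it by contraction, at the price of a larger additive term. Other guarantees for CVaR concern a single bounded loss \citep{brown2007} or randomized predictors \citep{mhammedi2020}.

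\paragraph{CVaR and order statistics.}
The minimization formula for CVaR is due to \citet{rockafellar2000}. That a quantile attains the minimum, and that the minimum for a sample is a weighted average of its largest values, are classical facts \citep{rockafellar2002,ogryczak2003}. Our first step uses the identity behind these facts, but does not need any optimality statement.

\paragraph{Rademacher bounds and potential functions.}
The usual proof of a Rademacher bound \citep{bartlett2002} combines the inequality of \citet{mcdiarmid1989} with ghost-sample symmetrization \citep{gine1984}. Recent expositions keep this structure \citep[Theorem~9.5]{bandeira2026}. Our second step borrows instead from online learning. \citet{rakhlin2012} build algorithms from \emph{conditional Rademacher complexities}, in which past terms are observed and future terms carry random signs, and \citet{rakhlin2015} derive martingale tail bounds from regret inequalities. Our supermartingale is a centered i.i.d.\ version of such a potential. We check its one-step inequality by splitting a supremum into two halves, and finish with the exponential-moment method of \citet{hoeffding1963} and \citet{azuma1967}.

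\section{Methodology}\label{sec:method}

Section~\ref{subsec:prelim} collects the definitions and the one lemma we need. Section~\ref{subsec:motivation} previews the two ideas, and Section~\ref{subsec:theory} states and proves the guarantee.

\subsection{Preliminaries: Regret, SPO+, and CVaR}\label{subsec:prelim}

Let $\mathcal{W}\subset\R^d$ be a compact feasible set, and let $\bm{w}^\star(\bm{c})$ minimize $\bm{c}^\top\bm{w}$ over $\mathcal{W}$. Acting on a prediction $\hat{\bm{c}}$ when the true cost is $\bm{c}$ incurs
$\mathrm{Regret}(\hat{\bm{c}},\bm{c})=\bm{c}^\top\bigl(\bm{w}^\star(\hat{\bm{c}})-\bm{w}^\star(\bm{c})\bigr)\geq0$.

\paragraph{The SPO+ surrogate loss.}
The surrogate of \citet{elmachtoub2022} can be written as
\[
\spoplus(\hat{\bm{c}},\bm{c})=\max_{\bm{w}\in\mathcal{W}}\,(\bm{c}-2\hat{\bm{c}})^\top\bigl(\bm{w}-\bm{w}^\star(\bm{c})\bigr).
\]
It is at least the regret: take $\bm{w}=\bm{w}^\star(\hat{\bm{c}})$ and use $\hat{\bm{c}}^\top\bm{w}^\star(\hat{\bm{c}})\leq\hat{\bm{c}}^\top\bm{w}^\star(\bm{c})$.

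\paragraph{Conditional Value-at-Risk.}
With $x_+=\max(x,0)$, the CVaR of a bounded random variable $L$ at level $\alpha\in(0,1)$ is defined by
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(L)=\min_{\eta\in\R}\Bigl\{\eta+\frac{1}{1-\alpha}\,\E\bigl[(L-\eta)_+\bigr]\Bigr\}.
\end{equation}

\paragraph{Bounded random variables.}
We recall the lemma of \citet{hoeffding1963} with its standard proof \citep[see][Lemma~2.2]{boucheron2013}.

\begin{lemma}\label{lem:hoeffding}
If $X$ takes values in an interval of length $U$, then $\E[e^{tX}]\leq\exp\bigl(t\,\E[X]+t^2U^2/8\bigr)$ for all $t\in\R$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\log\E[e^{tX}]$ has $\psi(0)=0$ and $\psi'(0)=\E[X]$. Its second derivative is the variance of $X$ under the law reweighted by $e^{tX-\psi(t)}$. This variance is at most $U^2/4$, because $X$ stays within $U/2$ of the midpoint of the interval. Taylor's formula gives the claim.
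\end{proof}

\subsection{Motivation: Sorting and Halving}\label{subsec:motivation}

The guarantee bounds a minimum over thresholds, the CVaR, by a maximum over weights, the RESTRO objective. It therefore suffices to exhibit \emph{one} threshold and \emph{one} weight vector that match, and sorting supplies them.

\paragraph{Illustrative example.}
Suppose that the losses are $(9,7,4,2,1)$ and that weights in $[0,1]$ must add up to $2.5$. Assigning weight from the top gives $(1,1,\frac12,0,0)$. The budget runs out at the loss $4$, which we take as the threshold. The two ways of scoring the tail then agree:
\[
9+7+\tfrac12\cdot4\;=\;2.5\cdot4+(9-4)+(7-4).
\]

The second idea is the identity
\begin{equation}\label{eq:halving}
a+p-x=\tfrac12(a+2p)+\tfrac12(a-2x).
\end{equation}
Here $x$ will be one observation, $p$ its mean, and $a$ the contribution of all other observations. The two halves become the two values of a Rademacher sign. This accounts for both the signs and the factor $2$ in the bound.

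\subsection{Generalization Guarantee for RESTRO with SPO+}\label{subsec:theory}

\paragraph{Notation.}
Let $Z=(\bm{x},\bm{c})\sim\mathcal{D}$ consist of features and costs, and let $\mathcal{Z}_N=(Z_1,\ldots,Z_N)$ be the training sample. For a predictor $f$ in a class $\cF$, put $r_f(Z)=\mathrm{Regret}(f(\bm{x}),\bm{c})$ and $\ell_f(Z)=\spoplus(f(\bm{x}),\bm{c})$. We abbreviate $K=(1-\alpha)N$, which need not be an integer, and $Ph=\int h\,d\mathcal{D}$.

\paragraph{The RESTRO objective.}
With the binary entropy $H(u)=-u\log u-(1-u)\log(1-u)\geq0$, the objective of \citet{mandi2026} is
\begin{equation}\label{eq:restro}
\widehat{R}_{\alpha,\beta}(f)=\frac1K\max\Bigl\{\sum_{i=1}^N\lambda_i\,\ell_f(Z_i)+\frac1\beta\sum_{i=1}^NH(\lambda_i)\;:\;\lambda\in[0,1]^N,\ \sum_{i=1}^N\lambda_i=K\Bigr\}.
\end{equation}

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(A1)] The sample is i.i.d.\ with law $\mathcal{D}$, and $0<\alpha<1$.
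\item[(A2)] There is $U\in(0,\infty)$ such that, almost surely, $0\leq r_f(Z)\leq\ell_f(Z)\leq U$ for all $f\in\cF$.
\item[(A3)] $\beta>0$.
\end{enumerate}
\end{assumption}

\citet{mandi2026} obtain (A2) from the boundedness of $\mathcal{W}$, the costs, and the predictors. We discard the null set on which it fails, so that every function in the class
\[
\cH=\bigl\{(\ell_f-\eta)_+\;:\;f\in\cF,\ 0\leq\eta\leq U\bigr\}
\]
takes values in $[0,U]$. Let $\varsigma_1,\ldots,\varsigma_N$ be uniform signs, independent of each other and of the sample. The empirical and expected Rademacher complexities are
\[
\widehat{\Rad}_{\mathcal{Z}_N}(\cH)=\E_\varsigma\Bigl[\sup_{h\in\cH}\frac1N\sum_{i=1}^N\varsigma_ih(Z_i)\Bigr],
\qquad
\Rad_N(\cH)=\E\bigl[\widehat{\Rad}_{\mathcal{Z}_N}(\cH)\bigr].
\]
We keep the usual convention, implicit in the original paper, that suprema over $\cH$ are measurable.

\begin{proposition}[\citealp{mandi2026}]\label{prop:main}
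Under Assumption~\ref{ass:main}, for each $\delta\in(0,1)$ there is an event of probability at least $1-\delta$ on which every $f\in\cF$ satisfies
\[
\CVaR_\alpha\bigl(r_f(Z)\bigr)\leq\widehat{R}_{\alpha,\beta}(f)+\epsilon_N(\delta),
\qquad
\epsilon_N(\delta)=\frac{1}{1-\alpha}\Bigl(2\Rad_N(\cH)+U\sqrt{\frac{\log(1/\delta)}{2N}}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\Delta=\sup_{h\in\cH}\sum_{i=1}^N\bigl(Ph-h(Z_i)\bigr)$.

\medskip\noindent\emph{Step 1: one sort.}
Fix the sample and $f$. For this step only, number the points so that the losses $\ell_i=\ell_f(Z_i)$ are nonincreasing. With $m=\lceil K\rceil$, take
\[
\eta=\ell_m,\qquad
\lambda=(\underbrace{1,\ldots,1}_{m-1},\,K-m+1,\,0,\ldots,0),\qquad
h=(\ell_f-\eta)_+\in\cH .
\]
Then $\lambda$ is feasible in \eqref{eq:restro}, and $h(Z_i)=\lambda_i(\ell_i-\eta)$, since both sides equal $\ell_i-\eta$ for $i<m$ and vanish for $i\geq m$. Inserting this $\eta$ in \eqref{eq:cvar}, and using $r_f\leq\ell_f$ and $H\geq0$, we get
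\begin{equation}\label{eq:sort}
K\CVaR_\alpha\bigl(r_f(Z)\bigr)
\leq K\eta+N\,Ph
\leq K\eta+\sum_{i}h(Z_i)+\Delta
=\sum_{i}\lambda_i\ell_i+\Delta
\leq K\widehat{R}_{\alpha,\beta}(f)+\Delta .
\end{equation}
As $\Delta$ does not depend on $f$, it remains to show that $\Pr[\Delta>K\epsilon_N(\delta)]\leq\delta$.

\medskip\noindent\emph{Step 2: one supermartingale.}
For $k=0,\ldots,N$, define
\[
S_k=\sup_{h\in\cH}\Bigl\{\sum_{i\leq k}\bigl(Ph-h(Z_i)\bigr)+\sum_{i>k}2\varsigma_ih(Z_i)\Bigr\},
\qquad
V_k=\E[S_k\mid Z_1,\ldots,Z_k],
\]
so that $V_0=2N\Rad_N(\cH)$ and $V_N=\Delta$. The sums in $S_k$ and $S_{k-1}$ differ only in their $k$th term. Let $a(h)$ be the sum of the other terms, and let $\E_k$ average over $(Z_k,\varsigma_k)$ with all other variables fixed. By \eqref{eq:halving}, and then because $Ph=\E_kh(Z_k)$,
\begin{align*}
\E_kS_k
&\leq\tfrac12\sup_h\{a(h)+2Ph\}+\tfrac12\,\E_k\sup_h\{a(h)-2h(Z_k)\}\\
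&\leq\tfrac12\,\E_k\sup_h\{a(h)+2h(Z_k)\}+\tfrac12\,\E_k\sup_h\{a(h)-2h(Z_k)\}
\;=\;\E_kS_{k-1}.
\end{align*}
Also $b-U\leq S_k\leq b$, where $b=\sup_h\{a(h)+Ph\}$ does not involve $Z_k$. Average these two facts over the variables with index above $k$. They show that, given $Z_1,\ldots,Z_{k-1}$, the variable $V_k$ has mean at most $V_{k-1}$ and lies in a fixed interval of length $U$. Lemma~\ref{lem:hoeffding}, applied conditionally, gives $\E[e^{tV_k}]\leq e^{t^2U^2/8}\,\E[e^{tV_{k-1}}]$ for $t>0$. Iterating over $k$ and using Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr[V_N>V_0+s]\leq\exp\bigl(Nt^2U^2/8-ts\bigr).
\end{equation}
For $s=U\sqrt{N\log(1/\delta)/2}$ and $t=4s/(NU^2)$, the right-hand side equals $\delta$, and $V_0+s=K\epsilon_N(\delta)$.
\end{proof}

The proof of the theorem is now complete. The following remark is not needed for it, and shows that the same construction handles the empirical Rademacher complexity without a union bound.

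\begin{remark}[Data-dependent version]\label{rem:empirical}
Proposition~\ref{prop:main} remains true with
\[
\epsilon_N(\delta)=\frac{1}{1-\alpha}\Bigl(2\widehat{\Rad}_{\mathcal{Z}_N}(\cH)+2U\sqrt{\frac{\log(1/\delta)}{2N}}\Bigr).
\]
To see this, consider the martingale $W_k=\E[S_0\mid Z_1,\ldots,Z_k]$, which has $W_0=V_0$ and $W_N=2N\widehat{\Rad}_{\mathcal{Z}_N}(\cH)$. With $\tilde a(h)=\sum_{i\neq k}2\varsigma_ih(Z_i)$, the average of $S_0$ over $\varsigma_k$ satisfies
\[
\sup_h\tilde a(h)\;\leq\;\tfrac12\sup_h\{\tilde a(h)+2h(Z_k)\}+\tfrac12\sup_h\{\tilde a(h)-2h(Z_k)\}\;\leq\;\sup_h\tilde a(h)+U .
\]
The lower bound follows by using the same $h$ in both suprema, and the upper bound from $0\leq h\leq U$. So, given $Z_1,\ldots,Z_{k-1}$, the variable $W_k$ lies in a fixed interval of length $U$. Hence $V_k-W_k$ lies in one of length $2U$, and its conditional mean is at most $V_{k-1}-W_{k-1}$. Therefore \eqref{eq:tail} holds with $V-W$ in place of $V$ and $2U$ in place of $U$. With probability at least $1-\delta$, this gives
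\[
\Delta\leq2N\widehat{\Rad}_{\mathcal{Z}_N}(\cH)+2U\sqrt{N\log(1/\delta)/2},
\]
which we insert in \eqref{eq:sort}. This sharpens Remark~1 of \citet{mandi2026}. We claim no priority for the constant within the wider literature on Rademacher bounds.
\end{remark}

\section{Comparison of the Proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists the tasks in the original proof and how each is handled here.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs of Proposition~\ref{prop:main}.}\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{mandi2026} & This paper\\
\midrule
Relate weights to a threshold & Dual representation of CVaR (imported) & Sorting\\
Keep the threshold in $[0,U]$ & Case analysis of the minimizer & Automatic, as $\eta$ is a loss\\
Compare two minima over $\eta$ & Separate step & Not needed\\
Pass from SPO+ to regret & Monotonicity of CVaR & First inequality of \eqref{eq:sort}\\
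Obtain the confidence term & McDiarmid's inequality (imported) & Induction on $V_k$\\
Obtain the Rademacher term & Symmetrization (imported) & The same induction\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The deterministic part.}
Line \eqref{eq:sort} replaces Steps 1, 2, 3, and 5 of the original proof, together with the duality theorem on which they rest. The empirical CVaR is never defined. Ties among the losses and fractional values of $K$ need no separate treatment.

\paragraph{The probabilistic part.}
Written out in full, Step 4 of the original proof consists of two arguments. The first, McDiarmid's inequality, applies Lemma~\ref{lem:hoeffding} along the Doob martingale of $\Delta$, which starts at the unknown value $\E[\Delta]$. The second bounds $\E[\Delta]$ by drawing a ghost sample, exchanging points between the two samples at random, and separating the samples again. Our induction has the same form as the first argument, but it starts at $2N\Rad_N(\cH)$. The two-line halving inequality thus takes the place of the entire second argument.

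\section{Conclusion}\label{sec:conclusion}

We gave a self-contained two-step proof of the generalization bound for RESTRO with SPO+, with its hypotheses and constants unchanged. Sorting the losses reduces the bound to a single uniform deviation, and one supermartingale controls that deviation.

\paragraph{Limitations and future work.}
The contribution is the shorter route, whose ingredients have the precedents named in Section~\ref{sec:related}. The proof still needs an exponential-moment argument. Like the original, it needs a bounded surrogate that dominates the regret, and its confidence term scales as $(1-\alpha)^{-1}$. Bounds with a milder dependence on $\alpha$ exist in the PAC-Bayesian setting \citep{mhammedi2020}. We leave open whether a variance-sensitive form of Step~2 gives a comparable improvement with an equally short proof.

\begin{thebibliography}{99}
\small

\bibitem[Azuma(1967)]{azuma1967}
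Azuma K (1967) Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal} 19(3):357--367.

\bibitem[Bandeira et~al.(2026)]{bandeira2026}
Bandeira AS, Singer A, Strohmer T (2026) Mathematics of data science. arXiv:2607.11938.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
Bartlett PL, Mendelson S (2002) Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research} 3:463--482.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence} (Oxford University Press).

\bibitem[Brown(2007)]{brown2007}
Brown DB (2007) Large deviations bounds for estimating conditional value-at-risk. \emph{Operations Research Letters} 35(6):722--730.

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub2022}
Elmachtoub AN, Grigas P (2022) Smart ``predict, then optimize''. \emph{Management Science} 68(1):9--26.

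\bibitem[Gin\'e and Zinn(1984)]{gine1984}
Gin\'e E, Zinn J (1984) Some limit theorems for empirical processes. \emph{Annals of Probability} 12(4):929--989.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58(301):13--30.

\bibitem[Lee et~al.(2020)]{lee2020}
Lee J, Park S, Shin J (2020) Learning bounds for risk-sensitive learning. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.08138.

\bibitem[Mandi et~al.(2026)]{mandi2026}
Mandi J, Berden S, Bucarey V, Dom\'inguez C, Guns T (2026) Risk-averse decision-focused learning: Minimizing CVaR of regret. arXiv:2611.19575.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid C (1989) On the method of bounded differences. \emph{Surveys in Combinatorics, 1989} (Cambridge University Press), 148--188.

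\bibitem[Mhammedi et~al.(2020)]{mhammedi2020}
Mhammedi Z, Guedj B, Williamson RC (2020) PAC-Bayesian bound for the conditional value at risk. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.14763.

\bibitem[Ogryczak and Tamir(2003)]{ogryczak2003}
Ogryczak W, Tamir A (2003) Minimizing the sum of the $k$ largest functions in linear time. \emph{Information Processing Letters} 85(3):117--122.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
Rakhlin A, Shamir O, Sridharan K (2012) Relax and localize: From value to algorithms. arXiv:1204.0870.

\bibitem[Rakhlin and Sridharan(2015)]{rakhlin2015}
Rakhlin A, Sridharan K (2015) On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. \emph{Journal of Risk} 2(3):21--41.

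\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance} 26(7):1443--1471.

\end{thebibliography}

\end{document}
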